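# The Price of Discovering the Order in Sequential Learning of Constrained Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential learning trains the $T$ classifiers of a constrained structured predictor one after another, in an order chosen from error estimates. Each choice alters the later learning problems, so the estimates can overfit. We ask how many examples make them reliable. For local classes of VC dimension $d$, selection by training error can need $\Omega(T)$ examples, and adaptive data analysis gives $O(d)+\tilde O(\sqrt T)$. We give an estimator with which a single forward pass needs only $O(d\log T+\log^4T)$ examples at constant accuracy, under arbitrary constraints. For $d\ge\log^6T$ it needs $O(d\,(1+\log T/\log d))$, and we prove a matching lower bound for every estimator that remains valid throughout the pass.

## 1 INTRODUCTION

Structured predictors are often assembled from local classifiers whose outputs are tied by hard constraints. In information extraction, for instance, the types of two entities rule out most relations between them. A relation classifier trained after the entity classifiers has to decide only the remaining cases.

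The classical protocols train such classifiers independently or jointly (Punyakanok et al., 2005). Roth, Small and Titov (2009) proposed a third, sequential learning (SL). At each step, SL trains every remaining classifier with the help of those already chosen, estimates its error, and appends the best one. Their error bounds treat the resulting order as fixed. However, the order depends on the sample, and it determines which examples each classifier must decide. We ask what it costs to keep the error estimates of this loop reliable.

Let the local classes have VC dimension $d$, and fix the accuracy. A union bound over predecessor sets gives $O(d+T)$ examples. The best bound we can derive from earlier work is $O(d)+\tilde O(\sqrt T)$, obtained by making each selection differentially private (Dwork et al., 2015; Bassily et al., 2016). For general adaptive queries the square root is necessary (Hardt and Ullman, 2014; Steinke and Ullman, 2015).

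We show that the cost for constrained classifiers is exponentially smaller. Our estimator splits the sample into a few folds, gives each a random allowance, and reports the worst fold. Every sub-problem is then learned nearly as well as the hardest stage of the best pipeline leading to it (Theorem 1). For $d\ge\log^6T$ the sample size is

$$\Theta\Big(d\Big(1+\frac{\log T}{\log d}\Big)\Big),$$

and no valid estimator does better in the worst case over local classes (Theorem 2).

Data-dependent task orders were analyzed by Pentina et al. (2015). Their tasks have independent samples, whereas here all sub-problems share the same examples. Other restrictions on adaptivity also permit extensive data reuse, such as tracking only the best score (Blum and Hardt, 2015) or having a contractive analyst (Zrnic and Hardt, 2019). Our restriction is that additional predecessors never hurt. This is the property behind greedy bottleneck optimization with exact values (Boyd and Faigle, 1990). Random thresholds are familiar from replicable learning (Impagliazzo et al., 2022). The lower bound borrows the repeated tracing of sample points from Hardt and Ullman (2014), a conditioning argument from Raghavendra and Tan (2012), and slice functions from Berkowitz (1982).

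Section 2 defines the problem and the method. Section 3 proves the upper bound and then the lower bound.

## 2 SEQUENTIAL LEARNING WITH AN UNKNOWN ORDER

An example consists of local inputs $x_1,\dots,x_T$, a set $C\subseteq\{0,1\}^T$ of legal outputs, and a label $y\in C$. As in SL, $C$ may vary with the input. Examples are i.i.d., and local classifiers come from a class $\mathcal H$ of VC dimension at most $d\ge1$. We assume the usual measurability conditions.

A set $P\subseteq[T]$ *forces* $t$ on an example if every $y'\in C$ that agrees with $y$ on $P$ has $y'_t=y_t$. A classifier $h$ has a *fault* at $(t,P)$ if $P$ does not force $t$ and $h(x_t)\ne y_t$. Let $e_t(P,h)$ be the probability of a fault, and put

$$e_t(P)=\inf_{h\in\mathcal H}e_t(P,h).$$

This quantity is non-increasing in $P$.

Faults capture the separability assumption of SL. Fix an order $s_1,\dots,s_T$, an example, and nonzero scores $\phi_t$ with $h_t(x_t)=\mathbf 1[\phi_t>0]$. Stage $j$ of SL is *right* if every maximizer of $\sum_{i\le j}y'_{s_i}\phi_{s_i}$ over $y'\in C$ has $y'_{s_j}=y_{s_j}$.

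**Proposition 1.** *If all stages are right, no classifier has a fault given its predecessors. Conversely, if there is no fault, all stages are right after replacing each $\phi_{s_i}$ by $\tau^i\phi_{s_i}$, for all small $\tau>0$.*

*Proof.* Suppose all stages are right. By induction, the true prefix is the unique best legal prefix: stage $j$ fixes its last coordinate, and stage $j-1$ identifies the best choice of the others. If $s_j$ is not forced, flipping the last coordinate gives a legal and hence worse prefix, so $\phi_{s_j}$ has the correct sign.

Conversely, any other legal prefix first deviates at an unforced position. The score lost there dominates all later terms when $\tau$ is small. $\square$

With noise, faults count the errors that a stage originates. Decode in order, using $h_t$ whenever the earlier outputs leave a choice. Correcting the faulty votes yields $y$. Thus, if changing one vote changes at most $\ell$ outputs, the per-variable error is at most $\ell$ times the average fault probability.

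Our benchmark for sub-problem $t$ is

$$\eta_t=\min_{s_1,\dots,s_k=t}\ \max_{i\le k}\ e_{s_i}(\{s_1,\dots,s_{i-1}\}),$$

where the minimum is over sequences of distinct sub-problems ending in $t$. A distribution is *sequentially separable* if every $\eta_t$ is zero. Greedy selection with exact errors gives $t$ an error of at most $\eta_t$, because the first unchosen member of an optimal sequence is always a candidate.

**A construction.** Suppose all classifiers output 1 on an input $\top$ and 0 on an input $\bot$. Take $y=(1,\dots,1)$ and call some variables *active*. For each active $t$, choose a monotone predicate $\chi_t$ that reads only inactive variables, and impose

$$\chi_t(\{s:y'_s=1\})\ \Longrightarrow\ y'_t=1. \tag{1}$$

An active $t\notin P$ is then forced exactly when $\chi_t(P)$ holds. Indeed, if $\chi_t(P)$ fails, the output that is 1 precisely on $P$ and on the other active variables is legal. Inactive variables outside $P$ are never forced.

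**Training error can overfit.** Take $N$ tracers, $N$ targets and $N$ spares, indexed in that order. An example draws $i\in[N]$ uniformly. Tracer $i$ and all targets are active with input $\bot$, and the other inputs are $\top$. Tracer $i$ is forced once $P$ contains all spares. The targets are forced once $P$ contains $N$ inactive variables. Putting the spares first gives no faults.

Now select by training error, breaking ties by index. If the sample has $k<N$ distinct values of $i$, the rule takes the $N-k$ unseen tracers, then $k$ spares, then all targets. For an unseen $i$, only $N-1$ inactive variables precede the targets. A third of the sub-problems therefore have error $1-k/N$, so this rule needs $\Omega(T)$ examples.

**Tests.** We let the loop admit several sub-problems per sweep, in any order within the sweep. Let $A_j$ be the set admitted by the end of sweep $j$, with $A_0=\emptyset$. Admissions are irrevocable.

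A *test* sees all local inputs and labels of $n$ examples. In sweep $j$ it also learns which variables $A_{j-1}$ forces on each example, and it decides what to admit. It may use unlimited memory, randomness and computation.

The test is *$\epsilon$-valid* if, for every distribution, the following holds with probability at least $9/10$: in every sweep $j\le T$, it admits all remaining $t$ with $e_t(A_{j-1})=0$ and none with $e_t(A_{j-1})>\epsilon$.

Figure 1 gives our method. There $\hat e^{\,r}_t(P)$ is the least fraction of faults at $(t,P)$ that any $h\in\mathcal H$ attains on fold $r$, and

$$\hat g^{\,r}_t(P)=\sqrt{\hat e^{\,r}_t(P)+\gamma^2}.$$

> 1. Split the sample into $R+1$ folds of size $m$.
> 2. Set $\lambda_0=0$. For $r=1,\dots,R$, draw $\lambda_r-\lambda_{r-1}$ independently and uniformly from $\{2\delta,4\delta,\dots,2B\delta\}$.
> 3. In sweep $j=1,\dots,J$, set the bar $b_j=\gamma\lceil j/T\rceil$ and admit every remaining $t$ with
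> $$\max_{1\le r\le R}\big(\hat g^{\,r}_t(A_{j-1})-\lambda_r\big)\le b_j.$$
> 4. For each $t$ admitted in sweep $j$, set $P_t=A_{j-1}$ and choose $h_t$ to minimize faults at $(t,P_t)$ on fold $R+1$.

Figure 1: Sequential learning with staggered folds

The admitted set changes at most $T$ times, so the method solves $O(RT^2)$ local training problems.

## 3 ANALYSIS

### 3.1 ERROR BOUNDS

We use two known inequalities. First, for a family of events of VC dimension at most $d$ and $m\ge d$ samples, all probabilities $p$ and frequencies $\hat p$ satisfy $|\sqrt{\hat p}-\sqrt p|\le\gamma$, except with probability

$$8(2em/d)^d e^{-m\gamma^2/4}. \tag{2}$$

This follows from the relative VC bounds (Boucheron et al., 2005, Theorem 5.1).

Second, consider a martingale with increments bounded by 1. The probability that it moves by at least $s$ while its total conditional variance is at most $v$ is at most $2\exp(-s^2/(2v+2s))$ (Freedman, 1975).

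The first lemma shows that $d$ affects the bias of a fold estimate but not its fluctuations. Put $g_t(P)=\sqrt{\mathbb E\,\hat e^{\,1}_t(P)+\gamma^2}$, which is non-increasing in $P$.

**Lemma 1.** *Let $L\ge1$, let (2) be at most $e^{-L}/m$, and let $\delta\ge15\sqrt{L/m}$. For every fixed $(t,P)$,*

$$\sqrt{e_t(P)}-2\gamma\le g_t(P)\le\sqrt{e_t(P)}+3\gamma,\qquad \Pr\big[|\hat g^{\,r}_t(P)-g_t(P)|>\delta\big]\le3e^{-L}.$$

*Proof.* Drop $t,P,r$, and write $e_*=e_t(P)$. The hypothesis implies $\gamma^2\ge L/m$. Let $\mathcal G$ be the event that the VC bound holds for all fault events, and let $\hat h$ be the empirical minimizer. On $\mathcal G$,

$$|\sqrt{\hat e}-\sqrt{e_*}|\le\gamma,\qquad \sqrt{e(\hat h)}\le\sqrt{e_*}+2\gamma. \tag{3}$$

The triangle inequality in $L^2$ gives $|\sqrt{\mathbb E\hat e}-\sqrt{e_*}|\le\sqrt{\gamma^2+1/m}\le2\gamma$. This proves the first claim. Since $g\ge\gamma$, it also gives $e(\hat h)\le25g^2$ on $\mathcal G$.

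Consider the Doob martingale of $F=m\hat e$, whose increments are bounded by 1. Let $F'$ be the value of $F$ after resampling example $i$, and let $\mathbb E_{<i}$ condition on the earlier examples. By Jensen's inequality, the $i$th conditional variance is at most

$$\mathbb E_{<i}(F'-F)_+^2\le\mathbb E_{<i}\,e(\hat h),$$

because $F'>F$ requires a fault of $\hat h$ on the new example.

By Doob's maximal inequality, all the conditional probabilities of $\mathcal G^c$ are at most $1/m\le g^2$, except with probability $e^{-L}$. The total conditional variance is then at most $v=26mg^2$. Apply Freedman's inequality with $s=2\sqrt{vL}+4L$. Except with probability $3e^{-L}$,

$$|\hat g-g|\le\frac{|F-\mathbb EF|}{mg}\le(2\sqrt{26}+4)\sqrt{L/m}\le\delta.\qquad\square$$

Lemma 1 does not apply to the sets visited by the algorithm, and individual folds may indeed be overfit there. The next lemma shows that each fold shrinks the effect of overfitting by a factor $B$. Let $A^*$ be the run that admits $t$ in sweep $j$ when $g_t(A^*_{j-1})\le b_j$.

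**Lemma 2.** *Under the assumptions of Lemma 1, except with probability $TJ(B^{-R}+6Re^{-L})$:*

*(a) every $t$ admitted in sweep $j$ has $g_t(A_{j-1})\le b_j+\lambda_R$;*

*(b) $A_j\supseteq A^*_j$ for every $j$.*

*Proof.* Identify a run with the set of pairs $(t,j)$ such that $t$ is admitted by sweep $j$. Consider two admission rules that are monotone in the current set. Suppose acceptance by the first implies acceptance by the second at every step of one of the two runs. Then induction on $j$ shows that the first run is contained in the second.

For $0\le r\le R$ and $\lambda\le\infty$, let $A^r(\lambda)$ be the run that admits $t$ in sweep $j$, from the current set $P$, when

$$g_t(P)\le b_j+\lambda\quad\text{and}\quad \hat g^{\,i}_t(P)\le b_j+\lambda_i\ \text{ for all }1\le i\le r.$$

These rules are monotone, so $A^r(\lambda)$ increases with $\lambda$. The actual run is $A^R(\infty)$, and $A^*=A^0(\lambda_0)$.

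The runs $A^{r-1}(\lambda_r\pm\delta)$ are independent of fold $r$. Let $E_r$ be the event that $|\hat g^{\,r}_t-g_t|\le\delta$ for all $t$ along both runs. By Lemma 1 it fails with probability at most $6TJe^{-L}$. On $E_r$, the comparison above gives

$$A^{r-1}(\lambda_r-\delta)\subseteq A^r(\lambda_r)\subseteq A^r(\infty)\subseteq A^{r-1}(\lambda_r+\delta). \tag{4}$$

Put $G_r=|A^r(\infty)\setminus A^r(\lambda_r)|$. Condition on the folds and allowances with index below $r$. As $\lambda_r$ ranges over its $B$ values, the sets

$$A^{r-1}(\lambda_r+\delta)\setminus A^{r-1}(\lambda_r-\delta)$$

are disjoint subsets of $A^{r-1}(\infty)\setminus A^{r-1}(\lambda_{r-1})$. Hence (4) implies

$$\mathbb E[G_r\mathbf 1_{E_1\cap\dots\cap E_r}]\le\frac1B\,\mathbb E[G_{r-1}\mathbf 1_{E_1\cap\dots\cap E_{r-1}}].$$

Now $G_0\le TJ$ and $G_R$ is an integer. Outside the stated probability, all $E_r$ therefore hold and $G_R=0$. The actual run then equals $A^R(\lambda_R)$, which proves (a).

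Since $\lambda_{r-1}\le\lambda_r-\delta$, (4) also gives $A^{r-1}(\lambda_{r-1})\subseteq A^r(\lambda_r)$ for each $r$. This proves (b). $\square$

**Theorem 1.** *Let $\epsilon,\beta\in(0,1/2)$ and let $B\ge2$ be an integer. Set*

$$\gamma=\frac{\sqrt\epsilon}{16},\quad J=T\Big\lceil\frac1\gamma+3\Big\rceil,\quad R=\Big\lceil\log_B\frac{2TJ}\beta\Big\rceil,\quad \delta=\frac{\sqrt\epsilon}{4BR},\quad L=\ln\frac{14TJR}\beta.$$

*There is an absolute constant $c$ such that, if $m\ge c\,(d\ln(1/\epsilon)+B^2R^2L)/\epsilon$, then with probability $1-\beta$ the method of Figure 1 admits every sub-problem and*

$$\sqrt{e_t(P_t,h_t)}\le\sqrt{\eta_t}+\sqrt\epsilon\qquad\text{for all }t.$$

*For $\beta\le1/10$, its first $T$ sweeps form an $\epsilon$-valid test.*

*Proof.* For large $c$, the assumptions of Lemma 1 hold. The last fold is independent of the sets $P_t$. Thus Lemma 2 holds, and (3) holds for every $h_t$, except with probability $TJB^{-R}+7TJRe^{-L}\le\beta$.

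The first bar that is at least $\sqrt{\eta_t}+3\gamma$ is at most $\sqrt{\eta_t}+4\gamma$, and it lasts for $T$ sweeps. By Lemma 1, $A^*$ has admitted a whole optimal sequence for $t$ by the end of those sweeps. By (b), the algorithm has admitted $t$ too. Combining (a), Lemma 1, (3) and $\lambda_R\le\sqrt\epsilon/2$ gives

$$\sqrt{e_t(P_t,h_t)}\le g_t(P_t)+4\gamma\le\sqrt{\eta_t}+8\gamma+\lambda_R\le\sqrt{\eta_t}+\sqrt\epsilon.$$

In the first $T$ sweeps the bar is $\gamma$, so each admission has $\sqrt{e_t(P_t)}\le3\gamma+\lambda_R<\sqrt\epsilon$. Almost surely, each of the finitely many pairs with $e_t(P)=0$ has $\hat g^{\,r}_t(P)=\gamma$ on all folds. Such a pair is accepted whenever it arises. $\square$

For fixed $\epsilon$ and $\beta$, the choice $B=2$ uses $O(d\log T+\log^4T)$ examples. If $d\ge\max(2,\log^6T)$, take $B=\lceil d^{1/4}\rceil$. Then $B^2R^2L=O(\sqrt d\log^3T)=O(d)$, and the total is $O(d\,(1+\log T/\log d))$.

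### 3.2 LOWER BOUND

We now show that the factor $\log T/\log d$ is necessary. A layer of polynomially many sub-problems makes any test reveal $\Omega(d)$ of its examples. The constraints then render those examples useless for the next layer.

Let $\mathbb T=\mathbb R/\mathbb Z$. Besides $\top$ and $\bot$, the local inputs are triples $(u,v,\psi)\in[D]^2\times\mathbb T$. The classifiers are

$$h_w(u,v,\psi)=\mathbf 1\big[\psi+w_u-w_v\in[0,\tfrac12)\big],\qquad w\in\mathbb T^D.$$

With representatives in $[0,1)$, each prediction is determined by five affine inequalities in $w$. By Sauer's lemma, $m\ge D+1$ inputs admit at most $(5em/(D+1))^{D+1}$ labelings. The VC dimension is therefore at most $7(D+1)$.

Put $M=12n^2$. A *table* $q$ has a uniformly random parameter

$$\theta=(\rho,w)\in\{0,1/M,\dots,1\}\times\mathbb T^D$$

and $N$ rows, independent given $\theta$. Row $i$ contains a uniform input $x_i=(u_i,v_i,\psi_i)$ and the bit

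$$f_i=\mathbf 1\big[\psi_i+w_{u_i}-w_{v_i}+\rho\xi_i\in[0,\tfrac12)\big],$$

where $\xi_i$ is independent and uniform on $[0,1]$. If $\rho=0$, then $f_i=h_w(x_i)$. If $\rho=1$, then $f_i$ is a fair coin independent of $x_i$.

For $S,K\subseteq[N]$, the *$(S,K)$-view* of $q$ consists of $x_i$ for $i\in S$ and $f_i$ for $i\in S\setminus K$. The next lemma says that two observers who almost always agree can distinguish $\rho=0$ from $\rho=1$ only if they share many rows.

**Lemma 3.** *Let $|S|,|S'|\le n$ and $k=|(S\cap S')\setminus K|$. Let $p$ and $p'$ be $[0,1]$-valued functions of the $(S,K)$-view and the $(S',K)$-view. Then*

$$\mathbb E[p\mid\rho=0]-\mathbb E[p\mid\rho=1]\le\frac{4k}D+4(M+1)\,\mathbb E|p-p'|.$$

*Proof.* Write the views as $(\kappa,o)$ and $(\kappa,o')$, where $\kappa$ comes from the rows in $S\cap S'$. The three parts are independent given $\theta$. Define

$$\mu(\theta,\kappa)=\mathbb E_{o'\mid\theta}\,p'(\kappa,o'),\qquad \Delta(\theta,\kappa)=\mathbb E_{o\mid\theta}\,|p(\kappa,o)-\mu(\theta,\kappa)|.$$

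Jensen's inequality gives $\mathbb E\Delta\le\mathbb E|p-p'|$. If the laws of $o$ under $\theta$ and $\theta'$ have total variation distance at most $1/2$, integrating the triangle inequality over their common part gives

$$|\mu(\theta,\kappa)-\mu(\theta',\kappa)|\le2\Delta(\theta,\kappa)+2\Delta(\theta',\kappa). \tag{5}$$

The $k$ shared rows outside $K$ define a multigraph with edges $u_iv_i$. Its expected number of cycles of length $l\ge1$ is at most $(2k/D)^l$. It is therefore a forest except with probability at most $4k/D$.

If it is a forest, use the shared inputs and noises to choose $\zeta\in[-n,n]^D$ with $\zeta_{u_i}-\zeta_{v_i}=\xi_i$ on every edge. Otherwise put $\zeta=0$. With $w$ uniform and independent of these variables, set

$$\theta_j=\big(j/M,\ w-(j/M)\zeta\big),\qquad 0\le j\le M.$$

Generate $\kappa_j$ from $\theta_j$ and the same shared inputs and noises. Translation preserves the uniform law of $w$, so $(\theta_j,\kappa_j)$ has the law of $(\theta,\kappa)$ given $\rho=j/M$. On the forest event, all the $\kappa_j$ coincide.

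Passing from $\theta_{j-1}$ to $\theta_j$ moves the argument of any row by at most $3n/M$. A fresh row changes its bit with probability at most $6n/M$, so the law of $o$ moves by at most $6n^2/M=1/2$.

Sum (5) along the path on the forest event, and compare $p$ with $\mu$ at both ends. The left side of the lemma is at most

$$\frac{4k}D+4\sum_{j=0}^M\mathbb E\Delta(\theta_j,\kappa_j)=\frac{4k}D+4(M+1)\,\mathbb E\Delta.\qquad\square$$

**Theorem 2.** *There are constants $c,d_0>0$ such that, whenever $d\ge\max(d_0,\log T)$, there is a class of VC dimension at most $d$ for which every $1/10$-valid test needs*

$$n\ge c\,d\Big(1+\frac{\log T}{\log d}\Big).$$

*Proof.* Let $D=\lfloor d/7\rfloor-1$ and $R=\lfloor\log T/(24\log D)\rfloor$. Unused variables are inactive and have input $\top$.

If $R=0$, use one active variable. Its examples are fresh rows drawn with a fixed $\theta$, and it is forced when $f_i=0$. Its error is 0 for $\rho=0$ and $1/4$ for $\rho=1$. Lemma 3 with $S=S'$, $K=\emptyset$ and $p=p'$ gives $0.8\le4n/D$, as required.

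Now let $R\ge1$, and suppose a valid test uses at most $RD/10$ examples. We may supply it with exactly $n=\lfloor RD/10\rfloor$. Set

$$N=100Rn^2,\quad \alpha=\frac1{100(M+1)},\quad s=\Big\lceil\frac{n\log_2N}{\alpha^2}\Big\rceil,\quad W=s+\Big\lceil\frac{N+s}{\alpha^2}\Big\rceil.$$

*Step 1: the instance.* There are clock variables $c_1,\dots,c_{R+2}$ and layers $V_1,\dots,V_R$, with $V_0=\emptyset$. Layer $r$ has one pool for each $\sigma\in\{0,\dots,|V_{r-1}|\}$. A pool has $W$ *queries* and $N$ *registers*.

For large $d_0$ we have $R\le D$ and $W+N\le n^{10}\le D^{20}$. Thus $|V_r|\le(D^{20}+1)^r$, and there are at most $D^{24R}\le T$ variables.

Draw $W$ independent tables for each layer. All pools of that layer use them, one per query. Given the tables, an example is a uniform row index $i\in[N]$. Layer $r$ and clock $c_r$ are active when $r\equiv i\pmod2$. Active queries have input $x_i$ from their table. Active registers and clocks have input $\bot$, and inactive variables have input $\top$.

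Step 3 will define maps $\Phi_r(K,a)$, for $K\subseteq[N]$ and $a\in\{0,1\}^W$, which add at most $n^2$ rows to $K$. The map $\Phi_r$ may use the tables of layer $r$. We *decode* a subset of $V_r$ as follows. Take the first pool not wholly contained in the subset, read the included registers as $K$ and the included queries as $a$, and return $\Phi_r(K,a)$. If there is no such pool, return $\emptyset$.

We use construction (1), regarding $c_0\in P$ as always true. An active clock $c_r$ is forced when $c_{r-1}\in P$. Let $K$ be decoded from $P\cap V_{r-1}$. An active variable in pool $\sigma$ of layer $r$ is forced when $c_{r-1}\in P$ and one of the following holds:

- $|P\cap V_{r-1}|>\sigma$;
- $|P\cap V_{r-1}|=\sigma$, the variable is a query, and either $i\in K$ or its table has $f_i=0$;
- $|P\cap V_{r-1}|=\sigma$, and the variable is a register whose index is in $K$.

These predicates read only inactive variables. They are monotone whatever the maps $\Phi_r$ are, because distinct sets of equal size are incomparable.

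*Step 2: the run.* Let $S$ be the sequence of sampled rows, also viewed as a set. Put $K_0=\emptyset$ and $\sigma_r=|A_{r-1}\cap V_{r-1}|$. Call sweep $r$ *regular* if, after it:

- the admitted clocks are exactly $c_1,\dots,c_r$, and nothing in a later layer is admitted;
- $A_r\cap V_r$ consists of all pools below $\sigma_r$, the registers of pool $\sigma_r$ indexed by $K_{r-1}$, and some queries of that pool.

If all earlier sweeps are regular, let $a^r$ indicate the queries of pool $\sigma_r$ admitted in sweep $r$. Otherwise let $a^r=0$. Define $K_r=\Phi_r(K_{r-1},a^r)$. Then $|K_r|\le N/100$, and as long as the run is regular, $A_r\cap V_r$ decodes to $K_r$.

Apply (2) with $\gamma=0.01$ to the $N/2$ active rows of each table. Conditionally on all parameters $\theta$, the following hold for every table and classifier $h$, except with probability $RWe^{-\Omega(N)}\le0.01$:

- at least $0.24N$ active rows have $h(x_i)=0$;
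- if $\rho=1$, at least $0.12N$ active rows have $h(x_i)=0$ and $f_i=1$.

For such tables, a variable forced on all active rows has error 0, and one forced on none has error above $1/10$. A query in pool $\sigma_r$, in sweep $r$ of a regular run, has error 0 if $\rho=0$ and at least $0.11$ if $\rho=1$. By induction, a run with valid decisions is regular.

Validity holds with probability $0.9$ for every fixed choice of tables. Hence, for each fixed query $t$ of layer $r$,

$$\Pr[a^r_t=1\mid\rho_t=0]-\Pr[a^r_t=1\mid\rho_t=1]\ge0.78. \tag{6}$$

The clocks have two further consequences. First, $(K_{r-1},a^r)$ does not depend on $\Phi_r,\dots,\Phi_R$, so the maps can be chosen inductively. Second, $K_{r-1}$ depends on the tables of layer $r$ only through their inputs at $S$, and $a^r$ depends on them only through their $(S,K_{r-1})$-views.

*Step 3: tracing the sample.* Fix $r$. Write $K=K_{r-1}$ and $a=a^r$, and let $q_1,\dots,q_W$ be the tables of the layer. For $U\subseteq[W]$, put $Z_U=(K,(q_t,a_t)_{t\in U})$. The tables are independent of each other and of $S$. Measuring mutual information in bits,

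$$\sum_{t\notin U}I(q_t;Z_U,S)\le I(q_{[W]\setminus U};K,a_U\mid q_U,S)\le N+|U|.$$

Starting from $U=\emptyset$, we can therefore add $s$ indices one at a time, each with $I(q_t;Z_U,S)\le\alpha^2$ when it is added. By the chain rule, the corresponding terms $I(S;q_t,a_t\mid Z_U)$ sum to at most $n\log_2N$. At some step, with $Z=Z_U$,

$$I(q_t;Z,S)\le\alpha^2,\qquad I(S;a_t\mid Z,q_t)\le\alpha^2. \tag{7}$$

Let $p=\Pr[a_t=1\mid Z,S,q_t]$ and $\bar p=\Pr[a_t=1\mid Z,q_t]$. By the last observation of Step 2, for fixed $(Z,S)$ we may take $p$ to be a function of the $(S,K)$-view of $q_t$.

Pinsker's inequality and (7) give $\mathbb E|p-\bar p|\le\alpha$. They also show that replacing $q_t$ by an independent table changes the law of $(Z,S,q_t)$ by at most $\alpha$ in total variation. Make this replacement. By (6), we now have

$$\mathbb E|p-\bar p|\le2\alpha,\qquad \mathbb E[p\mid\rho=0]-\mathbb E[p\mid\rho=1]\ge0.78-2(M+1)\alpha.$$

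Draw $S'$ as an independent copy of $S$ given $Z$, and let $p'$ be the corresponding value on the same table. Then $\mathbb E|p-p'|\le4\alpha$. Apply Lemma 3 for each $(Z,S,S')$ and average:

$$\frac4D\,\mathbb E|(S\cap S')\setminus K|\ge0.78-18(M+1)\alpha=0.6.$$

With $\pi_i=\Pr[i\in S\mid Z]$, this says that $\mathbb E\sum_{i\notin K}\pi_i^2\ge0.15D$. Define

$$\Phi_r(K,a)=K\cup\{i:\pi_i\ge1/n\}.$$

Since $\sum_i\pi_i\le n$, this adds at most $n^2$ rows, and the rows with $\pi_i<1/n$ contribute at most 1 to $\sum_i\pi_i^2$. Therefore

$$\mathbb E|S\cap(K_r\setminus K_{r-1})|=\mathbb E\sum_{i\in K_r\setminus K_{r-1}}\pi_i\ge0.15D-1>D/10.$$

Summing over the layers gives $n\ge\mathbb E|S\cap K_R|>RD/10$, a contradiction. $\square$

## 4 CONCLUSIONS

The order of a constrained pipeline can be discovered in one forward pass, with a sample size that is polylogarithmic in the number of sub-problems. At accuracy $1/10$ and for $d\ge\max(d_0,\log^6T)$, keeping the estimates of that pass valid costs $\Theta(d\,(1+\log T/\log d))$ examples in the worst case over local classes.

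The upper bound covers all VC classes, including linear classifiers. The lower bound uses a nonlinear class and concerns tests that must judge every candidate correctly. We have not determined whether the same factor is necessary for linear classifiers, or for unrestricted algorithms that only have to output one good order.
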